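# On the Characterization of Multi-View Active Learning under Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view active learning is known to reduce the sample complexity from $\widetilde O(1/\epsilon)$ to $\widetilde O(\log\frac1\epsilon)$ under α-*expansion*, provided that retraining introduces few new errors. In this paper we determine what expansion gives without this proviso. We consider all procedures in which each view has its own learner, and count the labels together with the bits that the learners exchange. First, for every pair of VC classes, we characterize the optimal cost up to logarithmic factors by one combinatorial quantity. Halfspaces in $\mathbb R^d$ need $O(d^2\log\frac1{\alpha\epsilon})$ labels, intersections of two halfplanes have cost $\Theta(1/\epsilon)$, and every rate $\epsilon^{-\gamma}$ in between occurs. For some classes of VC-dimension $V$, every procedure needs $\Omega(V/\epsilon)$ labels or $\epsilon^{-\Omega(V)}$ bits. We also characterize the cost when expansion does not hold. Then we analyze the combination with semi-supervised learning. For classes of finite hollow star number, it makes the number of labels independent of ε. For high-dimensional halfspaces, the combination is exponentially cheaper than either ingredient alone.

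## 1. Introduction

In many learning tasks examples are plentiful, but each label has to be bought from a person. *Active learning* saves labels by choosing which ones to buy, and *semi-supervised learning* saves them by exploiting the examples that remain unlabeled. Both are natural in the *multi-view* setting (Blum & Mitchell, 1998), where an example has two descriptions and either one determines its label.

The single-view theory of realizable active learning is well developed. Linear separators through the origin can be learned with $\widetilde O(d\log\frac1\epsilon)$ labels under the uniform distribution (Freund et al., 1997; Dasgupta et al., 2005), while general linear separators may require $\Omega(1/\epsilon)$ labels even in the plane (Dasgupta, 2006). Hanneke and Yang (2015) identified the dividing line for arbitrary distributions. A class can be learned with $O(\log\frac1\epsilon)$ labels if its *star number* is finite, and it requires $\Omega(1/\epsilon)$ labels otherwise.

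To our knowledge, no such characterization exists for two views. *Co-testing* (Muslea et al., 2006) trains one classifier per view and queries the *contention points* on which they disagree. Wang and Zhou (2008) proved that it needs only $\widetilde O(V\alpha^{-2}\log\frac1\epsilon)$ labels for classes of VC-dimension $V$, under a version of the α-expansion of Balcan et al. (2005). Their proof also assumes, in their Eq. 2, that a retrained classifier rarely errs where its predecessors were right. This is an assumption about how the run turns out. Their later study of noisy labels (Wang & Zhou, 2010) keeps a similar *non-degradation* condition, and obtains $\widetilde O(1/\epsilon)$ without it. Głuch and Urbanke (2021) obtain polylogarithmic bounds for all VC classes, but they need random samples from the errors of a classifier. Contention points miss every error that the two views share. So the basic question is open: *for which hypothesis classes does expansion itself give an exponential improvement?*

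The question needs a model. An algorithm that searches all pairs of hypotheses for one that agrees on the unlabeled data, as in Balcan and Blum (2010), needs only $O(V)$ labels under expansion. Co-testing avoids this joint search: it runs two single-view learners, which exchange very little. We take this as the model. The learners may be arbitrary and computationally unbounded, and we count their labels and the bits they exchange.

In this paper we answer the question for every pair of VC classes. Call a labeling of a list of examples *compatible* if it is realizable in both views. Let $K(n)$ be the largest number of compatible labelings at Hamming distance one from an incompatible labeling of at most $n$ examples.

- The optimal cost under expansion is $K(n)$ with $n\approx1/\epsilon$, up to logarithmic factors in the cost and in $n$ (Theorems 1 and 2). When both views use the same class, the dividing line is the *hollow* star number.
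- There are classes for which no procedure improves substantially on both passive learning and exhaustive search (Theorem 3).
- Without expansion, the cost is governed by the same quantity with the word "incompatible" removed (Theorem 4).
- Semi-supervised learning makes the number of labels independent of ε when the hollow star numbers are finite (Theorem 5). In high dimension it cannot replace the queries (Theorem 6).

We build on several earlier ideas. Refuting the majority vote of the halving algorithm (Littlestone, 1988) with a few queries is due to Hegedűs (1995) and Hellerstein et al. (1996), and Hanneke (2007) applied it to pools. The link between minimal query sets and stars is from Hanneke and Yang (2015). Hollow stars, and their use in replacing a confident vote by a single hypothesis, come from work on proper learning (Kane et al., 2019; Bousquet et al., 2020). Kane et al. also study communication, with the *examples* divided between the parties. In that setting every VC class can be learned cheaply by an improper learner (Balcan et al., 2012). Here the *views* are divided, and hollow stars obstruct improper learners as well.

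Section 2 gives the preliminaries. Section 3 characterizes multi-view active learning, and Section 4 treats the combination with semi-supervised learning. Section 5 works out concrete classes, and Section 6 concludes.

## 2. Preliminaries

Let $\mathbb D$ be a distribution on $X_1\times X_2$. Let $\mathcal H_j$ be a class of functions from $X_j$ to $\{-1,1\}$ of VC-dimension at most $V$, where $V\ge1$. The target is a pair $c_j\in\mathcal H_j$ with $c_1(x_1)=c_2(x_2)$ almost surely, and this common value is the label. We make the usual measurability assumptions, and take $0<\alpha\le1$ and $0<\epsilon,\delta<1/2$.

Write $\mathrm{err}(h_j)$ for the error rate of $h_j$. Write $\mathrm{dis}(h_1,h_2)$ for the probability that $h_1$ and $h_2$ disagree, and $\mathrm{both}(h_1,h_2)$ for the probability that both are wrong.

**Definition 1** *$\mathbb D$, with its target, is α-expanding if*
$$\mathrm{dis}(h_1,h_2)\ge\alpha\cdot\mathrm{both}(h_1,h_2)$$
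*for all $h_1\in\mathcal H_1$ and $h_2\in\mathcal H_2$ with error rates at most $1/4$.*

For such a pair it follows that
$$\mathrm{err}(h_j)\le\mathrm{dis}(h_1,h_2)+\mathrm{both}(h_1,h_2)\le\tfrac2\alpha\,\mathrm{dis}(h_1,h_2).\tag{1}$$

Wang and Zhou (2008) require, for *all* pairs in $\mathcal H_1\times\mathcal H_2$, that the disagreement be at least α times the smaller of the probabilities that both are right and that both are wrong. We call this *global* expansion. It implies Definition 1, and their proof uses it only through this consequence (their Eq. 3). We work with Definition 1 because global expansion fails whenever the two classes share a constant function and both labels have positive probability. All our upper bounds, and the lower bound of Theorem 3, also hold under global expansion.

**Definition 2** *In a protocol, examples $x^1,x^2,\dots$ are drawn independently from $\mathbb D$, and learner $j$ sees view $j$ of all of them. The learners know both classes, share random bits, and may send bits to each other. Either learner may query the label of any example, and only that learner receives the answer. Finally learner $j$ outputs an arbitrary classifier on $X_j$. The protocol succeeds if both outputs have error rate at most ε. Its cost is the worst-case number of labels plus the worst-case number of bits.*

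Let $M(\epsilon,\alpha)$ be the least cost of a protocol that succeeds with probability at least $2/3$ on every α-expanding distribution.

Next we define the combinatorial quantities. Consider a finite list of examples from $X_1\times X_2$, with repetitions allowed. A labeling $g$ of the list is *realizable in view $j$* if some hypothesis in $\mathcal H_j$ produces it. It is *compatible* if it is realizable in both views.

**Definition 3** *An index $i$ is a petal of $g$ if flipping $g_i$ alone gives a compatible labeling. $K(n)$ is the largest number of petals of an incompatible labeling of a list of at most $n$ examples, or $0$ if there is no such labeling. The joint star number $s$ is the supremum of the number of petals over all labelings of all lists.*

A *hollow star* of a class is an unrealizable labeled list all of whose proper sublists are realizable. The *hollow star number* $k(\mathcal H)$ is the supremum of their sizes. If $g$ is unrealizable in view $j$, then every petal belongs to every sublist that is unrealizable in that view. Hence
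$$K(n)\le\max\{k(\mathcal H_1),k(\mathcal H_2)\}.\tag{2}$$
If $\mathcal H_1=\mathcal H_2$, we can also place the same hollow star in both views. In this case $K(n)$ equals the size of the largest hollow star with at most $n$ points.

We will use two known lemmas. The first is the relative form of uniform convergence (Li et al., 2001).

**Lemma 1** *There is a constant $C$ such that the following holds for every family of events of VC-dimension at most $V$ and all $0<\tau,\delta<1/2$. Let $\widehat{Pr}$ be the empirical distribution of at least $\frac C\tau(V\log\frac1\tau+\log\frac1\delta)$ independent samples. With probability at least $1-\delta$, every event $E$ in the family satisfies $Pr(E)\le2\widehat{Pr}(E)+\tau$ and $\widehat{Pr}(E)\le2Pr(E)+\tau$.*

It applies to the error sets and to the disagreement sets, whose VC-dimensions are $O(V)$. The three parts of the second lemma are from Feige et al. (1994), Alon et al. (1999) and Razborov (1992), respectively.

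**Lemma 2** *Consider two parties with shared random bits.*

*(a) If each holds a string of length $n$ over a fixed alphabet, they can find the first position where the strings differ, or report equality, with $O(\log\frac n\delta)$ bits and failure probability δ.*

*(b) If the strings are binary, they can estimate their Hamming distance within a factor of $2$, with $O(\log n\log\frac1\delta)$ bits and failure probability δ.*

*(c) Suppose they hold sets $A,B\subseteq\{1,\dots,m\}$ with $|A\cap B|\le1$. Deciding whether the sets intersect, with error probability at most $1/3$, requires $c_0m$ bits for an absolute constant $c_0>0$.*

After a shared random permutation, part (a) returns a uniformly random position of difference. So a random contention point in a pool of size $n$ costs $O(\log\frac n\delta)$ bits. In particular, co-testing with any base learners is a protocol whose cost exceeds its number of labels by only a logarithmic factor.

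## 3. Sample Complexity of Multi-View Active Learning

Fix a pool $x^1,\dots,x^n$ with true labeling $y$. Expansion says that two reasonably accurate *hypotheses* that agree on the pool are nearly correct. It says nothing about two majority votes that agree, because their common labeling may be incompatible. The following lemma shows how to find a mistake in that case.

**Lemma 3** *Suppose that both learners know an incompatible labeling $g$ of the pool. With at most $2K(n)+4$ labels and $O(\log n)$ bits, they can both find an index $t$ with $y_t\ne g_t$.*

**Proof.** Write $K=K(n)$. By symmetry, suppose that $g$ is unrealizable in view 2. Learner 2 picks a minimal set $Y$ of indices on which it is unrealizable. By minimality, flipping any one label of $g|_Y$ makes it realizable in view 2. Since $y$ is realizable, it differs from $g$ somewhere in $Y$.

For each sign σ, let $Y_\sigma=\{t\in Y:g_t=\sigma\}$. It suffices to give a search with at most $K+2$ labels that finds some mistake of $g$ whenever $Y_\sigma$ contains one. The learner who finds a mistake then announces its index.

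If $|Y_\sigma|\le K$, learner 2 queries all of $Y_\sigma$. Otherwise learner 2 asks learner 1 to search as follows. If $g$ takes the value $-\sigma$ anywhere, learner 1 queries one such index $a$, and stops if $y_a\ne g_a$. Let $F$ be the set of labelings $v$ of the pool such that

- $v$ is realizable in view 1;
- $v_a=-\sigma$, if $a$ exists;
- $v_t=-\sigma$ for some $t$ with $g_t=\sigma$.

Learner 1 picks a minimal set $T\subseteq\{t:g_t=\sigma\}$ such that every $v\in F$ equals $-\sigma$ somewhere in $T$, and queries all of $T$. If $Y_\sigma$ contains a mistake, then $y\in F$, so $T$ contains a mistake.

It remains to show that $|T|\le K+1$. By minimality, for every $t\in T$ there is $v^t\in F$ that equals $-\sigma$ at $t$ and σ on the rest of $T$. Suppose that $T$ contains distinct indices $t_0,\dots,t_{K+1}$, and choose distinct $u_1,\dots,u_{K+1}\in Y_\sigma$. Form a new list with one example for each $u\in Y$. Its second view is $x_2^u$, and its first view is
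$$\begin{cases}x_1^{t_i}&\text{if }u=u_i,\\ x_1^{t_0}&\text{if }u\text{ is any other element of }Y_\sigma,\\ x_1^{a}&\text{if }u\in Y_{-\sigma}.\end{cases}$$
The labeling $g|_Y$ of this list is incompatible. Flipping it at $u_i$ gives a labeling that is realizable in view 2 by the choice of $Y$, and in view 1 by the hypothesis that produces $v^{t_i}$. So it has at least $K+1$ petals, contrary to the definition of $K$. □

---

**Input:** the pool $x^1,\dots,x^n$.

**Process:**

Both learners obtain the labels of the first $m_0$ examples. Let $W_j$ be the set of labelings of the pool that are realizable in view $j$ and agree with these labels. Repeat the following round.

1. Learner $j$ computes the coordinatewise majority vote $g^j$ of $W_j$.
2. The learners compare $g^1$ and $g^2$ by Lemma 2(a).
   - If $g^1\ne g^2$, they query and share the label of a contention point.
   - If $g^1=g^2$ and this labeling is incompatible, they find one of its mistakes by Lemma 3.
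   - If $g^1=g^2$ and this labeling is compatible, they stop.
3. Learner $j$ deletes from $W_j$ the labelings that contradict the label just shared.

**Output:** hypotheses $h_j\in\mathcal H_j$ that realize $g^1=g^2$.

*Table 1.* Protocol 1: multi-view active learning by refutation

---

**Theorem 1** *For suitable*
$$m_0=O\Big(V+\log\frac1\delta\Big),\qquad n=O\Big(\frac1{\alpha\epsilon}\Big(V\log\frac1{\alpha\epsilon}+\log\frac1\delta\Big)\Big),$$
*Protocol 1 succeeds with probability at least $1-\delta$ on every α-expanding distribution. It uses*
$$O\Big((K(n)+1)\,V\log\frac{en}V+\log\frac1\delta\Big)\ \text{labels}\quad\text{and}\quad O\Big(V\log\frac{en}V\,\log\frac n\delta\Big)\ \text{bits}.$$

**Proof.** By Lemma 1, the following two statements hold together with probability at least $1-\delta/2$. Every hypothesis consistent with the first $m_0$ labels has error rate at most $1/4$. Every pair that agrees on the pool has disagreement at most $\alpha\epsilon/2$.

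Suppose that no comparison fails. Every round except the last reveals a label on which some $g^j$ is wrong, and so removes at least half of that $W_j$. Initially $|W_j|\le(en/V)^V$ by Sauer's lemma, and $y$ is never removed. So there are at most $R=2V\log_2\frac{en}V+1$ rounds.

Give each comparison failure probability $\delta/(2R)$. Testing compatibility takes one bit from each learner. By Lemma 3, a round uses at most $2K(n)+4$ labels and $O(\log\frac n\delta)$ bits. We cut the protocol off if it exceeds the resulting budgets.

The outputs agree on the pool. They are consistent with the first $m_0$ labels, because the majority votes are. By Eq. 1 their error rates are at most $\frac2\alpha\cdot\frac{\alpha\epsilon}2=\epsilon$. □

Theorem 1 uses no non-degradation condition. When $K$ is bounded, its dependence on $1/\alpha$ is logarithmic, where the bound of Wang and Zhou (2008) is quadratic. We now show that $K$ cannot be avoided for any pair of classes.

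**Theorem 2** *There are absolute constants $c,C>0$ such that, for all $\mathcal H_1$ and $\mathcal H_2$, all $\alpha\le1$ and all $\epsilon\le1/7$,*
$$M(\epsilon,\alpha)\ \ge\ c\,K\big(\lfloor1/(7\epsilon)\rfloor\big)-C.$$

**Proof.** Let $g$ be an incompatible labeling of $x^1,\dots,x^n$ with $n\le1/(7\epsilon)$ and with the largest possible number of petals. By symmetry, suppose that it is unrealizable in view 2. For each sign taken by $g$, fix one index with that sign and call it an *anchor*. Let $a(i)$ be the anchor with sign $g_i$. Let $P$ be the set of petals that are not anchors, and let $m=|P|$. At most two petals are lost, and we may assume that $m$ is large.

*The distributions.* Let $A,B\subseteq P$ and $\kappa=1/(6n)$, so that $\kappa>\epsilon$. An example is generated by drawing one of the following *slots*. Each anchor $a$ has a slot containing $x^a$, and these slots share probability $2/3$ equally. Each $i\le n$ has two further slots, of probability κ each:

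| slot | view 1 | view 2 |
|---|---|---|
| $(i,1)$ | $x_1^i$ if $i\in A$, otherwise $x_1^{a(i)}$ | $x_2^i$ if $i\in B$, otherwise $x_2^{a(i)}$ |
| $(i,2)$ | $x_1^{a(i)}$ | $x_2^{a(i)}$ if $i\in B$, otherwise $x_2^i$ |

Suppose that $A\cap B=\{i^*\}$. As the target, take hypotheses that realize $g$ flipped at the petal $i^*$. The index $i^*$ is used only in slot $(i^*,1)$, and there it is used in both views. So the two targets agree in every slot. Slot $(i^*,1)$ has label $-g_{i^*}$. Every other slot has its *default* label, which is $g_i$ for a slot belonging to index $i$.

*Expansion.* Let $h_1$ and $h_2$ have error rates at most $1/4$. Both are correct on the anchors, whose slots have probability at least $1/3$. Every slot other than $(i^*,1)$ contains an anchor in at least one view, so only there can both be wrong.

Suppose that both are wrong there. Then $h_2(x_2^{i^*})=g_{i^*}$. Since $g$ is unrealizable in view 2, we have $h_2(x_2^i)\ne g_i$ for some $i\ne i^*$. The point $x_2^i$ is paired with the anchor $x_1^{a(i)}$: in slot $(i,1)$ if $i\in B$, because then $i\notin A$, and in slot $(i,2)$ otherwise. So $\mathrm{dis}(h_1,h_2)\ge\kappa=\mathrm{both}(h_1,h_2)$. The distribution is therefore 1-expanding.

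*Reduction.* Take a successful protocol with $L$ labels and $b$ bits. We may assume that $L<m$. Two parties holding $A$ and $B$ draw the slots with their shared random bits, and each computes its own view. They run the protocol within its budgets, answering every query with the default label.

Each party then sends the set of indices $i$ in its own input for which it queried an example in slot $(i,1)$. If exactly one $i\in A$ satisfies $h_1(x_1^i)\ne g_i$, where $h_1$ is the output, the first party includes this index as well. They answer "intersecting" if one of the two sets meets the other party's input.

They never give this answer for disjoint inputs. Let $A\cap B=\{i^*\}$, and compare the simulation with the true run on the same randomness. The two coincide up to the first query in slot $(i^*,1)$. If there is such a query, then $i^*$ is sent. If there is none, the runs are identical. A successful $h_1$ is then correct in every slot, since $\epsilon<\kappa$, so again $i^*$ is sent. Thus the answer is right with probability at least $2/3$, and Lemma 2(c) gives
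$$b+2(L+1)\log_2\frac{em}{L+1}+O(1)\ \ge\ c_0m.$$
Since $u\log(e/u)\to0$ as $u\to0$, this forces $L+b=\Omega(m)$. □

**Corollary 1** *Fix two classes of finite VC-dimension, and fix α.*

*(a) $M(\epsilon,\alpha)$ is polylogarithmic in $1/\epsilon$ if and only if $K(n)$ is polylogarithmic in $n$.*

*(b) Let $\mathcal H_1=\mathcal H_2=\mathcal H$. If $k(\mathcal H)$ is finite, then $O(\log\frac1\epsilon)$ labels and $O(\log^2\frac1\epsilon)$ bits suffice. Otherwise $M(\epsilon,\alpha)=\Omega(1/\epsilon)$ along a sequence $\epsilon\to0$.*

**Proof.** The upper bounds follow from Theorem 1 and Eq. 2. For the lower bounds, take $\epsilon=1/(7n)$ in Theorem 2. In (b), let $n$ range over the sizes of hollow stars, for which $K(n)=n$. □

Theorem 2 charges a bit as much as a label, and one may hope to do better when bits are cheap. There are two trivial protocols. Passive learning uses $O(V/\epsilon)$ labels and no bits (Hanneke, 2016). In exhaustive search, learner 1 sends the whole initial set $W_1$ of Table 1. This uses $O(V)$ labels and $(\alpha\epsilon)^{-O(V)}$ bits. In general, nothing is much better than these two.

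**Theorem 3** *For every sufficiently large $V$ there is a class $\mathcal H_1=\mathcal H_2$ of VC-dimension at most $V$ with the following property. Let $\epsilon\le1/(12V)$. Every protocol that succeeds with probability at least $2/3$ on all globally 1-expanding distributions uses more than $V/(960\epsilon)$ labels or at least $(4\epsilon)^{-V/2}$ bits.*

**Proof.** *The class.* For a prime $q\ge3V$, let $\mathcal P_q$ be the set of polynomials of degree less than $V$ over $\mathbb F_q$. A *tag* is a nonempty subset $A$ of some $\mathcal P_q$, and we fix a default member of each tag. A point is a triple $(A,u,v)$ with $u,v$ in the corresponding field.

For each tag $A$ and each $p\in A$ there is one hypothesis. It labels $(A',u,v)$ positive exactly when $v=p'(u)$, where $p'=p$ if $A'=A$, and $p'$ is the default member of $A'$ otherwise.

A hypothesis departs from the default on at most one tag, so the points of a shattered set share one tag. On one tag, $V$ positive points determine the polynomial. Hence the VC-dimension is at most $V$.

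*The distributions.* Choose a prime $q$ between $1/(4\epsilon)$ and $1/(2\epsilon)$, so that $q\ge3V$. For tags with $A\cap B=\{p^*\}$, draw $(u,v)$ uniformly from $\mathbb F_q^2$. The two views are $(A,u,v)$ and $(B,u,v)$, and the label is positive exactly when $v=p^*(u)$.

On the support, a pair of hypotheses is a pair of graphs of polynomials $p\in A$ and $p'\in B$. If $p=p'$, both are the target. Otherwise their graphs share fewer than $V$ points, so
$$\mathrm{dis}\ge\frac{2(q-V)}{q^2}\ge\frac{q+V}{q^2}\ge\mathrm{both}.$$
The last step holds because both can be wrong only on the graph of $p^*$ or on the shared points. So the distribution is globally 1-expanding. Distinct graphs are at distance at least $4/(3q)$, so any classifier is within ε of at most one graph.

*Removing the labels.* Let $N=q^V$, $r=\lceil V/4\rceil$ and $m=\lfloor rq/60\rfloor$. Take a successful protocol with $b$ bits and at most $V/(960\epsilon)$ labels. Its number of labels is then at most $m$. The number of strings of $m$ answers with at most $r$ positive answers is
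$$\Lambda\le(em/r)^r\le(q/20)^r.$$

Parties holding $A$ and $B$ run the protocol once for each such string, always with the same randomness. They announce the pair $(u,v)$ of every query. A new pair receives the next answer in the string, and a repeated pair receives its earlier answer. A run that reaches $r$ positive pairs stops, and contributes all polynomials through those pairs. In any other run, the first party announces the polynomial whose graph is within ε of its output, if there is one, and the run contributes this polynomial.

Each run contributes at most $q^{V-r}$ polynomials. So their union $T$ satisfies $|T|\le\Lambda q^{V-r}\le N/20$. One of the runs receives only true answers, and therefore $p^*\in T$ with probability at least $2/3$. Both parties know $T$ after $O(\Lambda(b+Vq\log q))$ bits.

*Reduction.* Take an instance of Lemma 2(c) on $\lfloor N/2\rfloor$ elements. We may assume that $B\ne\emptyset$. Add $\lceil N/2\rceil$ new elements to $A$, map the $N$ elements to $\mathcal P_q$ by a shared random bijection, and compute $T$.

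Suppose that the sets intersect. The common element is mapped into $T$ with probability at least $2/3$. Given $T$ and the images of $A$ and $B$, the image of any other element of $A$ is uniform on a set of size at least $N/2$. So it lies in $T$ with probability at most $1/10$. After $O(\log N)$ independent repetitions, the element of $A$ most often mapped into $T$ is the common one with probability at least $2/3$, by the Chernoff and union bounds. The first party sends this element, and the second checks whether it lies in $B$. Disjoint inputs are never accepted.

Lemma 2(c) now gives $\Lambda(b+Vq\log q)\log N=\Omega(N)$. Since $\Lambda\le q^{V/4+1}$ and $V\log_2q\le q^2$, we obtain $b+q^3=\Omega(q^{3V/4-3})$. For large $V$ this implies $b\ge q^{V/2}\ge(4\epsilon)^{-V/2}$. □

Consider any algorithm that reaches each view only through a black box and runs in time polynomial in $V$ and $1/\epsilon$. It is a protocol with polynomially many bits, however powerful the black boxes are. By Theorem 3, for large $V$ it cannot improve on passive learning by more than a constant factor. So the non-degradation condition of Wang and Zhou (2008) cannot be removed by choosing better base learners or a better query rule.

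We close this section with the case where expansion does not hold.

**Theorem 4** *Suppose that a protocol must succeed with probability at least $2/3$ on all distributions, expanding or not. Then its cost is at least $c\min\{s,\lfloor1/(7\epsilon)\rfloor\}-C$. If $s$ is finite, then $O((s+1)V\log\frac1\epsilon)$ labels and $O(V\log\frac1\epsilon\log\frac V\epsilon)$ bits suffice.*

**Proof.** Petals remain petals on a sublist. So we can apply the proof of Theorem 2 to a list consisting of $\min\{s,\lfloor1/(7\epsilon)\rfloor\}$ petals. Incompatibility was used there only to verify expansion.

For the upper bound, run Protocol 1 with $n=O(\frac V\epsilon\log\frac1\epsilon)$, and change the case $g^1=g^2=g$ as follows. For each sign σ, learner $j$ considers the labelings realizable in view $j$ that differ from $g$ somewhere in $\{t:g_t=\sigma\}$. It picks a minimal subset $T_j$ of these indices on which each such labeling still differs from $g$.

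By minimality, flipping any one label of $g|_{T_j}$ gives a labeling realizable in view $j$. If both sets had more than $s$ elements, pairing $s+1$ points of each would give a labeling with $s+1$ petals. So the smaller set has at most $s$ elements, and its owner queries it.

If a mistake is found for either sign, the halving continues. Otherwise $g=y$, and by Lemma 1 any hypotheses that realize $g$ have error rate at most ε. The rounds are counted as in Theorem 1. □

Comparing Theorem 4 with Theorems 1 and 2 shows what expansion contributes. It removes the stars whose center is a compatible labeling, and it leaves the others as obstacles.

## 4. Sample Complexity of the Combination with Semi-Supervised Learning

Wang and Zhou (2008) proposed to save further labels by letting the learners label some examples themselves. Their analysis needs a Lipschitz condition on the classes. We show that finite hollow star numbers suffice to remove all dependence on ε from the number of labels. The learners guess the answers to their queries, and use their disagreement on unlabeled data to select a good guess. For this to be affordable, the number of guesses needed to halve the error must be independent of the current error.

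Call a protocol *passive* if it obtains only the labels of a fixed initial segment of the examples.

**Theorem 5** *Suppose that both hollow star numbers are at most $k$, where $k\ge1$. There is a passive protocol that succeeds with probability at least $1-\delta$ on every α-expanding distribution, with $O(V+\log\frac1\delta)$ labels and $2^{\mathrm{poly}(k,V,1/\alpha)}\,\mathrm{polylog}\frac1{\epsilon\delta}$ bits.*

**Proof.** Choose $m_0$ as in Theorem 1, and choose the pool size $n$ by Lemma 1 with $\tau=\alpha\epsilon/40$, with total failure probability $\delta/2$. Let $G_j$ be the set of labelings of the pool that are realizable in view $j$ and agree with the first $m_0$ labels. Let Δ denote Hamming distance divided by $n$. If $h_j$ realizes $v^j\in G_j$ for $j=1,2$, then Eq. 1 and Lemma 1 give
$$\mathrm{err}(h_j)\le\frac4\alpha\Delta(v^1,v^2)+\frac\epsilon{20},\qquad\Delta(v^j,y)\le\frac8\alpha\Delta(v^1,v^2)+\frac\epsilon8.\tag{3}$$

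The protocol has stages $\rho=1,\frac12,\frac14,\dots$, ending with the first $\rho\le\epsilon$. Stage ρ starts with $v^j\in G_j$ such that $\Delta(v^j,y)\le\rho$, and finds a pair in $G_1\times G_2$ at distance at most $\alpha\rho/32$. Since $\rho>\epsilon/2$, Eq. 3 shows that both members of this pair are within $\rho/2$ of $y$, so the next stage can start. After the last stage, Eq. 3 gives error rates at most ε.

*A stage with queries.* First suppose that labels are available. Use the norm $\|v\|^2=\frac1n\sum_tv_t^2$, and start with $W_j=\{v\in G_j:\Delta(v,v^j)\le\rho\}$, which contains $y$. Let $p^j$ and $R_j$ be the center and radius of the smallest ball containing $W_j$. Initially $R_1^2+R_2^2\le8\rho$.

The center of a smallest enclosing ball is a convex combination of the points of the set that lie on its boundary. We use this fact as in core-set arguments (Bădoiu & Clarkson, 2003). If a nonempty subset of $W_j$ has center $\bar p^j$ and radius $\bar R_j$, averaging $\|v-p^j\|^2$ over the combination that gives $\bar p^j$ yields
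$$R_j^2\ge\bar R_j^2+\|\bar p^j-p^j\|^2.\tag{4}$$

Run $T=\lceil4096k^2/\alpha\rceil$ rounds, each as follows. Call an index $t$ *confident* for learner $j$ if $|p^j_t|>1-1/k$. In the combination that gives $p^j$, the labelings that differ from $\mathrm{sign}(p^j_t)$ at such an index have total weight less than $1/(2k)$. So on any $k$ or fewer confident indices, some member of $W_j$ agrees with $\mathrm{sign}(p^j)$. Every unrealizable list contains a hollow star, and hollow stars have at most $k$ points. Hence some labeling $u^j$ realizable in view $j$ agrees with $\mathrm{sign}(p^j)$ on *all* confident indices. The first $m_0$ indices are confident, so $u^j\in G_j$. The learners record the pair $(u^1,u^2)$.

Let $U$ consist of all indices except those where both learners are confident and their signs agree. Put $\mu=|U|/n$, so that $\Delta(u^1,u^2)\le\mu$. If $U$ is empty, the rounds end. Otherwise the learners draw $\ell$ independent uniform indices from $U$. They can do this by Lemma 2(a), each using a symbol of its own for indices that are not confident. They query these labels and delete the inconsistent members of $W_1$ and $W_2$.

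Take $\ell=O(k^2(V\log(2k)+\log T))$. By Lemma 1, with probability at least $1-1/(2T)$, every surviving labeling differs from $y$ on at most a $1/(32k^2)$ fraction of $U$. Let $\|\cdot\|_U$ be the norm with the sum restricted to $U$. By convexity, the new centers then satisfy
$$\sum_j\|\bar p^j-y\|_U^2\le\frac\mu{4k^2}.$$
At every $t\in U$, at least one old center is at distance at least $1/k$ from $y_t$. So
$$\sum_j\|p^j-y\|_U^2\ge\frac\mu{k^2}.$$
The triangle inequality gives $\sum_j\|\bar p^j-p^j\|^2\ge\mu/(4k^2)$. By Eq. 4, $R_1^2+R_2^2$ falls by at least this amount.

If $\mu>\alpha\rho/128$ in all $T$ rounds, the total decrease would exceed $8\rho$. So with probability at least $1/2$, some recorded pair is at distance at most $\alpha\rho/128$.

*Removing the queries.* The learners run these rounds for all $2^{\ell T}$ strings of answers, with the same randomness, and abandon a run if some $W_j$ becomes empty. One run receives only true answers. They repeat all of this $\lceil\log_2(4J/\delta)\rceil$ times with fresh randomness, where $J=O(\log\frac1\epsilon)$ is the number of stages. Except with probability $\delta/(4J)$, some recorded pair is at distance at most $\alpha\rho/128$.

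Every recorded pair lies in $G_1\times G_2$, whatever the answers were. The learners estimate all the distances by Lemma 2(b) and keep the pair with the smallest estimate. Its distance is at most $\alpha\rho/32$, as required.

The whole protocol calls Lemma 2 at most $2^{O(\ell T)}J\log\frac{4J}\delta$ times. Dividing failure probability $\delta/4$ among these calls gives the theorem. □

The communication in Theorem 5 grows exponentially with the parameters of the problem, whereas the cost of Protocol 1 grows polynomially. The next theorem shows that this difference is real. For halfspaces, both the label queries and the comparison of predictions on unlabeled data are indispensable.

**Theorem 6** *Let ε be sufficiently small, and put $d=\lfloor\log_2\frac1{13\epsilon}\rfloor$ and $\alpha=1/(4d)$. Let both classes be the halfspaces in $\mathbb R^{3d+1}$. Among the protocols that succeed with probability at least $2/3$ on every α-expanding distribution:*

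*(a) some protocol has cost $O(\log^3\frac1\epsilon)$;*

*(b) every protocol without communication has cost $\Omega(1/\epsilon)$;*

*(c) every passive protocol has cost $\Omega\big(1/(\epsilon\log\frac1\epsilon)\big)$.*

**Proof.** (a) By the theorem of Kirchberger (1903), a finite labeled set in $\mathbb R^D$ is linearly separable if each of its subsets of at most $D+2$ points is. So $V$ and $K(n)$ are $O(d)$, and Theorem 1 applies.

(b) This is a form of the example of Dasgupta (2006), placed in a coordinate plane. Let $N=\lfloor1/(4\epsilon)\rfloor$. Consider the points $z_i=(i,i^2)$ for $0\le i\le N$, and $z_+=(0,-N^2)$. The halfplane
$$P_i=\{(u,v):v\le2iu-i^2+\tfrac12\}$$
contains $z_+$ and $z_i$, and none of the other points.

In view 1, give probability $1/3$ to each of $z_+$ and $z_0$, and probability $1/(3N)>\epsilon$ to each remaining point. The target is $P_i$ for a uniformly random $i\in\{1,\dots,N\}$. View 2 is $z_+$ or $z_0$, according to the label. A hypothesis with error rate at most $1/4$ in view 2 makes no errors, so expansion holds.

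The unlabeled data of learner 1 are independent of $i$, and a successful output identifies $i$. With $L$ queries, this has probability at most $(L+1)/N$.

(c) Name the coordinate vectors $z$, $f_i$ and $e_{i,\sigma}$, for $1\le i\le d$ and $\sigma=\pm1$. For $a\in\{-1,1\}^d$, let $p_a=\frac1d\sum_ie_{i,a_i}$. Given $A,B\subseteq\{-1,1\}^d$, use the following slots.

- The pairs $(0,0)$ and $(z,z)$ have probability $1/3$ each.
- There are $4d$ *address* slots, $(e_{i,\sigma},e_{i,\sigma})$ and $(e_{i,\sigma},z+\sigma f_i)$.
- For each $a$, one slot contains $(p_a,0)$ if $a\notin A$, and $(0,0)$ otherwise.
- For each $a$, one slot contains $(0,p_a)$ if $a\notin B$, and $(0,0)$ otherwise.

Each slot in the last three groups has probability $\kappa=1/(3(2^{d+1}+4d))$. Note that $\kappa\ge2^{-d}/12>\epsilon$.

Suppose that $A\cap B=\{a^*\}$. In both views, take the target $\{x:w\cdot x>1\}$, where $w\cdot z=2$, $w\cdot f_i=2a_i^*$, and $w\cdot e_{i,\sigma}$ is $1+1/d$ if $\sigma=a_i^*$ and $0$ otherwise. An address slot is then positive in both views if $\sigma=a_i^*$, and negative in both otherwise. For $a\ne a^*$ we have $w\cdot p_a\le1-1/d^2$, and $p_{a^*}$ does not occur. So the views are consistent, and only the labels of address slots depend on $a^*$.

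To verify expansion, let $h_1$ and $h_2$ have error rates at most $1/4$. Both are correct on $0$ and $z$. So they can both be wrong only in address slots, and $\mathrm{both}(h_1,h_2)\le4d\kappa$. If they disagree in any slot, then $\mathrm{dis}(h_1,h_2)\ge\kappa$, which suffices.

Suppose that they agree in every slot. Since $h_2(z)=1$ and $z$ is the midpoint of $z\pm f_i$, there is an $a$ with $h_2(z+a_if_i)=1$ for all $i$. For any such $a$, the address slots force both hypotheses to be positive on every $e_{i,a_i}$, and hence on $p_a$. Both are negative on $0$, so $a\in A\cap B$. Thus $a^*$ is the only such $a$. It follows that both hypotheses are correct in all address slots, and $\mathrm{both}(h_1,h_2)=0$.

Finally, take a passive protocol with $L\le2^d/(8d)$ labels and $b$ bits. Parties holding $A$ and $B$ simulate it as in Theorem 2, and give up if a labeled example falls in an address slot. This happens with probability at most $4d\kappa L\le1/12$. A successful $h_1$ is correct in every slot and reveals $a^*$. The parties check this candidate against both sets with $d+O(1)$ bits. So they detect an intersection with probability at least $7/12$, and never report a false one. Two repetitions and Lemma 2(c) give $b=\Omega(2^d)$. Hence every passive protocol has cost $\Omega(2^d/d)$. □

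## 5. Case Study

In this section we evaluate $K(n)$ for some concrete classes, with $\delta=1/3$.

**Halfspaces.** For halfspaces in $\mathbb R^d$, Kirchberger's theorem and Eq. 2 give $K(n)\le d+2$. So $O(d^2\log\frac1{\alpha\epsilon})$ labels suffice on every α-expanding distribution, with no assumption on margin, density or bit length. For $d\ge2$, the halfplanes $P_i$ show that $s=\infty$. So without expansion the cost is $\Omega(1/\epsilon)$.

**Intersections of two halfplanes.** Let $N=2r+1$ with $r\ge1$, and let $u_1,\dots,u_N$ be the vertices of a regular polygon on the unit circle, indexed cyclically. Label the vertices negative and the $N$ midpoints $(u_i+u_{i+r})/2$ positive.

A line that cuts off $r+1$ vertices also cuts off one of these midpoints. So two lines that spare all the midpoints cut off at most $2r$ vertices, and the labeling is unrealizable.

The midpoints have norm $\cos\frac{\pi r}N$, which is less than $\cos\frac{\pi(r-1)}N$. Hence any $r$ consecutive vertices can be cut off from all the other points. Flipping the label of any one vertex therefore gives a realizable labeling.

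With this class in both views, $K(2N)\ge N$, and so $M(\epsilon,\alpha)=\Theta(1/\epsilon)$. The same holds if view 1 uses single halfplanes: pair the vertices with $z_1,\dots,z_N$ and the midpoints with $z_+$.

**Intermediate rates.** In one view, the worst-case number of labels for a fixed VC class is either $O(\log\frac1\epsilon)$ or $\Theta(1/\epsilon)$. In two views, every exponent $0<\gamma<1$ occurs.

Identify a hypothesis with its positive set. Let $\mathcal H_1$ consist of the subsets of $\{0,1,2,\dots\}$ with at most two elements. Let $X_2$ be the union of disjoint sets $N_m$ and $Q_m$ for $m\ge1$, with $|N_m|=m$ and $|Q_m|=\lceil m^{1/\gamma}\rceil$. Let $\mathcal H_2$ consist of the sets $Q_m\cup\{x\}$ with $x\in N_m$ and the sets $Q_m\setminus\{x\}$ with $x\in Q_m$. A shattered set lies in one block $N_m\cup Q_m$, and $t$ points of a block receive at most $t+2$ labelings. So both classes have VC-dimension at most $2$.

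Pair the points of $Q_m$ with $0$ and label them positive. Pair the points of $N_m$ with $1,\dots,m$ and label them negative. This labeling is incompatible and has at least $m$ petals, so $K(n)=\Omega(n^\gamma)$.

Conversely, let $g$ be an incompatible labeling of at most $n$ examples. If it is unrealizable in view 1, it has at most $k(\mathcal H_1)=3$ petals. Otherwise it is unrealizable in view 2. It has at most three positive petals, because these have distinct first views and all but one remain positive after a flip. It also has a positive example, since a hypothesis from an unused block realizes the all-negative labeling. Let this example lie in block $m$. Then the flip at every negative petal is realized by a hypothesis of block $m$.

Suppose that there are at least three negative petals. None has its second view $x$ in $Q_m$, since the flips at two other negative petals would both have to be realized by $Q_m\setminus\{x\}$. So they are distinct points $x\in N_m$, and their flips are realized by $Q_m\cup\{x\}$. It follows that $g$ is the indicator of $Q_m$ on the list. As $g$ is unrealizable, the list contains all of $Q_m$, and so $m\le n^\gamma$.

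Thus $K(n)\le n^\gamma+5$. For fixed α, Theorems 1 and 2 give $M(\epsilon,\alpha)=\epsilon^{-\gamma}$ up to logarithmic factors.

## 6. Conclusion

We have characterized the pairs of VC classes for which α-expansion alone gives two single-view learners an exponential improvement. The cost is determined, up to logarithmic factors, by the number of compatible labelings adjacent to an incompatible one. The improvement proposed by Wang and Zhou (2008) can be attained without a non-degradation condition for halfspaces and for all VC classes of finite hollow star number. It is unattainable already for intersections of two halfplanes. Semi-supervised learning can remove the remaining queries for fixed classes of finite hollow star number, while high-dimensional halfspaces require both ingredients.

Three questions remain. Our general upper and lower bounds differ by factors depending on $V$, α and $\log\frac1\epsilon$, and we have not determined the sharp form. Our protocols enumerate labelings of the pool, so their running time is not polynomial in $V$. Finally, the analysis covers the realizable case, and it would be interesting to find the quantity that replaces $K(n)$ under label noise.
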